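# Near-Optimal Lower Bounds for Solution-Preserving Reductions from Edge-Weighted to Vertex-Weighted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for the maximum edge-weighted clique problem (MEWCP) often move edge weights onto vertices, in order to use tools for the maximum vertex-weighted clique problem (MVWCP). We study how far this can be done without loss. We consider *reformulations*: lists of $N$-vertex MVWCP instances, with decoding circuits of at most $N^{4/3}$ gates, that produce every maximal clique of the input reaching a given weight and no lighter clique. The instances may depend on the $n$-vertex input arbitrarily. We obtain the following unconditional results. (1) On graphs of minimum degree $n-2$ with $\Theta(n)$-bit weights, a single instance can require $\Omega(n^2/\log n)$ vertices, while $n^2$ always suffice. It can require $\Omega(n^{3/2}/\log n)$ vertices with weights in $\{1,2\}$, and also with polynomial weights when only the optimal cliques are preserved. (2) For $n\le N\le n^2$, the worst-case number of instances is $3^{n/3}$ divided by a factor between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log n)}$. (3) The solver MEWCat visits $3^{n/3-o(n)}$ nodes on the Moon–Moser graph for almost all weights in $\{1,2\}$. With larger random weights, this remains true even if a subproblem is solved for free whenever it has an MVWCP translation on $o(n^2/\log^2 n)$ vertices that is valid for all weight thresholds.

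## Introduction

A set of pairwise adjacent vertices is called a *clique*. In the *maximum vertex-weighted clique problem* (MVWCP), the value of a clique is the sum of its vertex weights. In the *maximum edge-weighted clique problem* (MEWCP), it is the sum of its edge weights.

Liu, Xiao, and Zhou (2024) observed that algorithms for MVWCP seldom carry over to MEWCP, and they gave a first explanation. On graphs of minimum degree $n-2$, MEWCP is NP-hard and MVWCP is in P. They also designed the solver MEWCat, which runs in $O^*(3^{n/3})=O^*(1.4423^n)$ time. Like BBEWC (San Segundo et al. 2019) and MECQ (Shimizu, Yamaguchi, and Masuda 2020), MEWCat obtains upper bounds by charging edge weights to vertices.

Their separation compares the two problems on the same graph. If the graph may change, edge weights can be moved to vertices exactly, by creating one vertex for each edge (Ebenegger, Hammer, and de Werra 1984). This takes quadratically many vertices. A much smaller construction, perhaps applied after some branching, would make fast MVWCP algorithms useful for MEWCP. The question is timely, since a recent preprint reports subexponential algorithms for MVWCP with small integer weights (Gaspers 2026). We show that, for reductions that preserve solutions and for unrestricted weights, the branching rule of MEWCat followed by the classical construction is close to the best possible.

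Several lower bounds are related to ours. Anthony et al. (2017) bounded the number of auxiliary variables needed to lower the degree of a pseudo-Boolean function to two. Their dimension argument uses generic real coefficients and requires all function values to be reproduced. Jansen, Roy, and Włodarczyk (2021) proved that the problem of finding a clique of a *prescribed* edge weight has no kernel of $O(n^{3-\varepsilon})$ bits unless NP $\subseteq$ coNP/poly. That result concerns the exact-weight version. For our question, we know of no earlier bound beyond direct counting. There are $2^{O(n^2b)}$ inputs with $b$-bit weights and $2^{\Theta(N^2)}$ graphs on $N$ vertices, so direct counting gives at best $N=\Omega(n\sqrt b)$. We improve this by a factor of $\sqrt n/\log n$.

Concerning search trees, the bound $3^{n/3}$ is optimal for *listing* maximal cliques (Moon and Moser 1965; Tomita, Tanaka, and Takahashi 2006), but listing does not allow pruning by weight. Lavnikevich (2013) proved an $\Omega(2^{n/5})$ bound for coloring-based algorithms for the unweighted problem. Ciccarelli et al. (2025) showed that three standard upper bounds for MEWCP can exceed the optimum by an unbounded factor.

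Our contributions are as follows. A *reformulation* is a list of MVWCP instances on $N$ vertices each. The cliques that reach an instance's threshold are decoded by a circuit of at most $N^{4/3}$ gates. They must yield all maximal cliques of the input of weight at least $t$, and only cliques of weight at least $t$.

- We prove that a single instance can require $\Omega(n^2/\log n)$ vertices on graphs of minimum degree $n-2$ with $\Theta(n)$-bit weights. This is optimal up to the logarithm. We also obtain superlinear bounds for small weights and for reformulations that keep only the optimal cliques. See Table 1.
- We determine the trade-off between the size and the number of instances, up to a logarithmic factor in the exponent of the saving. For $n\le N\le n^2$ and unrestricted weights, $n^2\,3^{(n-\sqrt N)/3}$ instances always suffice, and $3^{n/3}2^{-O(\sqrt N\log n)}$ can be necessary.
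- We show that the base $3^{1/3}$ for MEWCat is optimal already for weights in $\{1,2\}$, for every choice of colorings, branching orders, and initial solution. With larger weights, it remains optimal if subproblems may be passed to a free MVWCP solver through translations on $o(n^2/\log^2n)$ vertices that are valid for all thresholds.

| Edge weights | Cliques preserved | Limit of direct counting | Our lower bound |
|---|---|---|---|
| $\Theta(n)$ bits | weight at least $t$ | $n^{3/2}$ | $\Omega(n^2/\log n)$ (Theorem 1) |
| $\{1,2\}$ | weight at least $t$ | $n$ | $\Omega(n^{3/2}/\log n)$ (Theorem 1) |
| at most $2n^6$ | optimal ones | $n\sqrt{\log n}$ | $\Omega(n^{3/2}/\log n)$ (Theorem 3) |

Table 1: The worst-case number of vertices in a reformulation by one MVWCP instance, for inputs of minimum degree $n-2$. In every row, $n^2$ vertices suffice.

The hard weights are chosen at random. The results use no complexity assumption, but they do not bound the running time of arbitrary algorithms. For example, on the Moon–Moser graph with small weights, the algebraic method of Williams (2005) is exponentially faster than $3^{n/3}$.

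## Preliminaries

Let $G=(V,E)$ have $n$ vertices and nonnegative integer edge weights $w$. We write $\Gamma(v)$ for the neighborhood of $v$ and $E(R)$ for the edge set of $G[R]$. The total edge weight of a clique $K$ is $W(K)$, and its maximum is $opt$. For $v$ adjacent to all of $C$, put $W(C,v)=\sum_{u\in C}w(u,v)$. Let $\mu(G)$ be the number of maximal cliques. By *random $b$-bit weights* we mean independent weights, each uniform in $\{1,\dots,2^b\}$. Logarithms are binary, $[N]=\{1,\dots,N\}$, and $n$ is always sufficiently large.

For $q\in\{2,3\}$ dividing $n$, let $G_q$ be the complete multipartite graph with $n/q$ parts of size $q$. Its minimum degree is $n-q$, and $\mu(G_q)=q^{n/q}$. The graph $G_3$ is the *Moon–Moser graph*.

A family of subsets of $V$ *shatters* $R\subseteq V$ if every subset of $R$ equals $K\cap R$ for some member $K$. We use two standard facts.

- **Sauer–Shelah lemma** (Sauer 1972; Shelah 1972). For $1\le r\le n$, a family that shatters no set of size $r$ has at most $\sum_{i<r}\binom ni\le(3n/r)^r$ members.
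- **Hoeffding's inequality** (Hoeffding 1963). Let $X$ be a sum of $m$ independent variables, each lying in an interval of length $\lambda$. For $x>0$, each of the events $X\ge \mathbb EX+x$ and $X\le\mathbb EX-x$ has probability at most $\exp(-2x^2/(m\lambda^2))$.

For each $\varepsilon\in(0,1)$, fix $\gamma_\varepsilon\in(0,1)$ so small that $r=\lceil\gamma_\varepsilon n\rceil$ satisfies $(3n/r)^r\le 2^{\varepsilon n/4}$ for large $n$.

## Vertex-Weighted Reformulations

An *$N$-instance* is a tuple $J=(H,a,\theta,D)$. Here $H$ is a graph with $V(H)\subseteq[N]$, the vector $a\in\mathbb R^N$ gives vertex weights, and $\theta\in\mathbb R$ is a threshold. The *decoder* $D$ is a Boolean circuit with $N$ inputs, $n$ outputs, and at most $N^{4/3}$ gates of fan-in two. An output may be a gate, an input, or a constant. We view $D$ as a map from subsets of $[N]$ to subsets of $V$. With $a(Q)=\sum_{i\in Q}a_i$, the *solutions* of $J$ are
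$$Sol(J)=\{D(Q)\mid Q\text{ is a clique of }H,\ a(Q)\ge\theta\}.$$
An $N$-instance can be regarded as an $N'$-instance for any $N'\ge N$. From now on we assume $n\le N\le n^2$.

Call $J$ *sound for $t$* if each of its solutions is a clique of $G$ of weight at least $t$. A *reformulation* of $(G,w,t)$ is a list of instances that are sound for $t$, such that every maximal clique of weight at least $t$ is a solution of one of them. Let $L_N(G,w,t)$ be the least length of a reformulation by $N$-instances.

All four components of an instance may depend on $(G,w,t)$, and the time to compute them is unlimited. In this setting, some restrictions of the above kind are necessary. An unrestricted decoder could store all the solutions, and a reduction that preserves only the answer could solve the input and return a trivial instance.

Next, we construct reformulations by branching. A *subproblem* is a pair $(C,S)$ in which $C$ is a clique and every vertex of $S$ is adjacent to all of $C$. It *contains* the cliques $K$ with $C\subseteq K\subseteq C\cup S$. An *$N$-translation* of $(C,S)$ is a triple $(H,a,D)$ with the following property. For every $t$, there is a $\theta$ such that $(H,a,\theta,D)$ is an $N$-instance that is sound for $t$, and its solutions include all maximal cliques of $G$ of weight at least $t$ contained in $(C,S)$.

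The following is the conflict-graph construction of Ebenegger, Hammer, and de Werra (1984).

**Lemma 1.** *Every subproblem with $|S|\le\sqrt N$ has an $N$-translation.*

*Proof.* The vertices of $H$ are the cliques of size one or two in $G[S]$, of which there are at most $N$. Two of them are adjacent if their union is a clique. Give $\{v\}$ the weight $W(C,v)$, and give $\{u,v\}$ the weight $w(u,v)$. Let $D(Q)$ be the union of $C$ and the members of $Q$. This takes at most $|S|^2\le N$ gates.

If $Q$ is a clique of $H$, then $D(Q)$ is a clique of $G$ and $W(D(Q))\ge W(C)+a(Q)$. Every clique $K$ contained in $(C,S)$ is obtained with equality, by letting $Q$ consist of all vertices and edges of $K\setminus C$. So we can take $\theta=t-W(C)$. $\square$

In particular, a single $n^2$-instance always suffices.

*Branching* on $B=\{v_1,\dots,v_k\}\subseteq S$ creates the children
$$\big(C\cup\{v_i\},\ (S\setminus\{v_1,\dots,v_{i-1}\})\cap\Gamma(v_i)\big),\qquad i=1,\dots,k.$$
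A clique contained in $(C,S)$ is contained in a child or in $(C,S\setminus B)$. The *pivot rule* of MEWCat takes $B=S\setminus\Gamma(v)$, where $v$ has maximum degree in $G[S]$. In this case $(C,S\setminus B)$ contains no maximal clique, since $v$ could be added. Moreover, each child has at most $|S\cap\Gamma(v)|=|S|-|B|$ candidates. Truncating the analysis of Liu, Xiao, and Zhou (2024) gives our upper bound.

**Lemma 2.** *For all $G$, $w$, and $t$, we have $L_N(G,w,t)\le n^2\,3^{(n-\sqrt N)/3}$.*

*Proof.* Apply the pivot rule from $(\emptyset,V)$, and stop at nodes with $|S|\le\sqrt N$. Every maximal clique is contained in a leaf. By Lemma 1, it suffices to count the leaves, and we may assume that the root is not one.

Call an inner node *low* if all its children are leaves. We claim that the subtree of an inner node $(C,S)$ has at most $3^{(|S|-\sqrt N)/3}$ low nodes. For a low node this holds because $|S|>\sqrt N$. For any other inner node it follows by induction, since $|B|\,3^{-|B|/3}\le1$ for every integer $|B|$.

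Every inner node lies on a path from the root to a low node. Such a path has at most $n$ nodes, each with at most $n$ children. The bound follows. $\square$

## Counting Vertex-Weighted Instances

Both the graph and the weights of an $N$-instance can carry order $N^2$ bits. The two lemmas of this section reduce these costs.

Call $(H,D)$ the *frame* of an instance. The first lemma reduces to frames in which every vertex has few non-neighbors. It uses the container algorithm of Kleitman and Winston (1982), which is also closely related to sparsification (Impagliazzo, Paturi, and Zane 2001).

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. For every $s\ge3\log n$, there is a family $\mathcal F$ of frames, depending only on $n$, $N$, and $s$, such that*
$$\log|\mathcal F|\le\Phi:=c_0\left(\frac{N^2\log^2n}{s}+N^{4/3}\log n\right),$$
*and for every $N$-instance $J$, the set $Sol(J)$ is the union of the solution sets of at most $2^s$ instances with frames in $\mathcal F$.*

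*Proof.* Let $f=\lfloor s/\log(N+1)\rfloor$. Since $\log(N+1)\le3\log n$, we have $f\ge1$ and $f\ge s/(6\log n)$. Let $\mathcal F$ consist of the frames in which each vertex is non-adjacent to fewer than $N/f$ other vertices.

To specify such a graph, state for each $i\in[N]$ whether it is a vertex and, if so, list its non-neighbors. This gives at most $(2(N+1)^{N/f})^N$ graphs. With $g=\lfloor N^{4/3}\rfloor$, there are at most $(16(N+g+2)^2)^g(N+g+2)^n$ decoding maps. The bound on $|\mathcal F|$ follows.

Now let $J=(H,a,\theta,D)$, and let $Q$ be a clique of $H$. Start with $U=V(H)$. While some vertex of $U$ is non-adjacent to at least $N/f$ other vertices of $U$, pick the least such vertex $v$. If $v\in Q$, *record* $v$ and delete these non-neighbors from $U$. Otherwise, delete $v$ from $U$.

At the end, $Q\subseteq U$ and $(H[U],D)\in\mathcal F$. At most $f$ vertices are recorded. The set of recorded vertices determines the whole run, because a picked vertex lies in $Q$ exactly when it is recorded. Hence, as $Q$ varies, at most $(N+1)^f\le2^s$ final sets $U$ occur. Every clique of $H[U]$ is a clique of $H$, so the instances $(H[U],a,\theta,D)$ have the required union. $\square$

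The second lemma handles the vertex weights. It adapts the proof of Chow's theorem on threshold functions (Chow 1961) to the case where many sets share a label.

**Lemma 4.** *Let $\mathcal Q$ be a family of subsets of $[N]$, and let $\varphi$ assign a label to each member. For $a\in\mathbb R^N$ and $\theta\in\mathbb R$, put*
$$T(a,\theta)=\{\varphi(Q)\mid Q\in\mathcal Q,\ a(Q)\ge\theta\}.$$
*For each integer $k\ge 0$, at most $(k+1)^{N+1}$ distinct sets $T(a,\theta)$ have size at most $k$.*

*Proof.* For each such set $T$, fix a pair $(a,\theta)$ that produces it. For each label $\ell\in T$, choose a set $Q_\ell$ of maximum $a$-weight among the sets labeled $\ell$. Let $z\in\{0,\dots,k\}^N$ be the sum of the incidence vectors of the chosen sets. It suffices to show that $(|T|,z)$ determines $T$.

Suppose that $T'\neq T$ has the same size and the same vector $z$, with chosen sets $Q'_\ell$. Let $h(\ell)$ be the maximum $a$-weight of a set labeled $\ell$. Then
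$$\sum_{\ell\in T}h(\ell)=a\cdot z=\sum_{\ell\in T'}a(Q'_\ell)\le\sum_{\ell\in T'}h(\ell).$$
However, $h\ge\theta$ on $T\setminus T'$ and $h<\theta$ on $T'\setminus T$. These two sets have the same positive size, so the first sum is strictly larger than the last. This is a contradiction. $\square$

## A Near-Quadratic Lower Bound

We say that $w$ is *$(N,\beta)$-hard* if, for every $t$, every $N$-instance that is sound for $t$ has at most $2^\beta$ solutions of weight exactly $t$.

With weights in $\{1,\dots,2^b\}$, the cliques have at most $n^22^b$ different weights. So some weight $t^*$ is shared by at least $\mu(G)/(n^22^b)$ maximal cliques. If $w$ is $(N,\beta)$-hard, it follows that
$$L_N(G,w,t^*)\ge\frac{\mu(G)}{n^2\,2^{b+\beta}}.\tag{1}$$

We show that random weights are hard on every graph. The idea is that a large family of tied solutions shatters a large clique $R$, and the ties then reveal all edge weights inside $R$. Lemmas 3 and 4 show that a small instance cannot reveal so much. Recovering a weight from a tie is familiar from the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987).

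**Lemma 5.** *Let $G$ be any graph with random $b$-bit weights. Let $s$ and $\Phi$ be as in Lemma 3, and let $r\le n$ be a positive integer with*
$$r^2\ge16N\qquad\text{and}\qquad r^2b\ge16\Phi.\tag{2}$$
*With probability at least $1-2^{-n}$, the weights are $(N,\beta)$-hard for $\beta=s+r\log(3n/r)$.*

*Proof.* Call $w$ *bad* if there are a number $t$, a set $R\subseteq V$ of size $r$, and an instance with frame in $\mathcal F$, such that the instance is sound for $t$ and its solutions of weight $t$ shatter $R$.

Suppose that $w$ is not bad, and let $J$ be sound for $t$. The at most $2^s$ instances given by Lemma 3 are also sound for $t$. By the Sauer–Shelah lemma, each has at most $(3n/r)^r$ solutions of weight $t$. So $w$ is $(N,\beta)$-hard. It remains to bound the probability that $w$ is bad.

A set shattered by cliques is itself a clique. Fix a clique $R$ of size $r$, a frame $(H,D)\in\mathcal F$, and the weights of all edges outside $E(R)$. Let $\mathcal Q$ consist of the cliques $Q$ of $H$ for which $K=D(Q)$ is a clique of $G$ with $|K\cap R|\in\{0,2\}$. Give $Q$ the label
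$$\varphi(Q)=\big(K\cap R,\ W(K)-W(K\cap R)\big).$$
The second component is the weight of the edges of $K$ outside $E(R)$. Thus neither $\mathcal Q$ nor $\varphi$ depends on the weights in $E(R)$. There are fewer than $n^42^b$ possible labels. By Lemma 4, there are at most $(n^42^b)^{N+1}$ sets $T(a,\theta)$.

Consider a choice of weights on $E(R)$ that makes $w$ bad through $R$, some $t$, and some instance $(H,a,\theta,D)$. Let $T=T(a,\theta)$, and let $A\subseteq R$ have size zero or two. By soundness, every label $(A,y)\in T$ satisfies $y+W(A)\ge t$. By shattering, one such label gives equality. Hence
$$y_A:=\min\{y\mid(A,y)\in T\}=t-W(A).$$
Therefore $w(u,v)=y_\emptyset-y_{\{u,v\}}$ for every edge $(u,v)\in E(R)$. In other words, $T$ determines all $\binom r2$ weights in $E(R)$.

Summing over $R$ and the frame, the probability that $w$ is bad is at most
$$n^r\,2^\Phi\,(n^42^b)^{N+1}\,2^{-b\binom r2}.$$
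By (2), we have $\binom r2-(N+1)\ge r^2/8$ and $br^2/8\ge2\Phi$. So the logarithm of this bound is at most $(r+4N+4)\log n-\Phi$. This is at most $-n$, since $r\le n\le N$ and $\Phi\ge N^{4/3}\log n$. $\square$

We need three choices of the parameters.

**Lemma 6.** *In each of the following cases, random $b$-bit weights on any $n$-vertex graph are $(N,\beta)$-hard with probability at least $1-2^{-n}$.*

*(a) $b=\lceil\sqrt N\log n\rceil$ and $\beta=O(\sqrt N\log n)$.*

*(b) $b=1$ and $\beta=O(N^{2/3}\log^2n)$.*

*(c) $1\le b\le n$, $N\le c\,n^{3/2}\sqrt b/\log n$, and $\beta=\varepsilon n/2$. Here $\varepsilon\in(0,1)$ is fixed, and $c>0$ is a sufficiently small constant depending only on $\varepsilon$.*

*Proof.* For (a), take $s=b$ and $r=\lceil6\sqrt{c_0N}\rceil$. Then $\Phi\le2c_0Nb$, so (2) holds. For (b), take $s=r=\lceil N^{2/3}\log n\rceil$. Then $\Phi\le2c_0N^{4/3}\log n$, so (2) holds for large $n$. In both cases we can use $\beta=s+r\log n$. This follows from Lemma 5 if $r\le n$, and it is trivial if $r>n$.

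For (c), take $s=\varepsilon n/4$ and $r=\lceil\gamma_\varepsilon n\rceil$. Then
$$\Phi\le c_0\left(4c^2/\varepsilon+c^{4/3}\right)n^2b.\tag{3}$$
For small $c$, this is at most $r^2b/16$. Also $N\le cn^2/\log n\le r^2/16$. Lemma 5 applies, and $s+r\log(3n/r)\le\varepsilon n/2$. $\square$

Our two main bounds now follow.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is $c>0$ such that the following holds for large $n$. Let $G$ be any $n$-vertex graph with random $b$-bit weights, where $1\le b\le\varepsilon n/3$, and let*
$$N=\left\lfloor \frac{c\,n^{3/2}\sqrt b}{\log n}\right\rfloor.$$
*With probability at least $1-2^{-n}$, there is a $t$ with $L_N(G,w,t)\ge2^{-\varepsilon n}\mu(G)$.*

*Proof.* Apply Lemma 6(c) and (1). The denominator in (1) is at most $n^22^{5\varepsilon n/6}\le2^{\varepsilon n}$. $\square$

For $G=G_2$ and $\varepsilon=1/4$, at least $2^{n/4}$ instances of this size are needed. Taking $b=\lfloor n/12\rfloor$ and $b=1$ gives the first two rows of Table 1.

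**Theorem 2.** *Let $3$ divide $n$, and let $n\le N\le n^2$. Taking the maximum over all $n$-vertex graphs, nonnegative integer weights, and thresholds, we have*
$$3^{n/3}\,2^{-O(\sqrt N\log n)}\ \le\ \max_{G,w,t}L_N(G,w,t)\ \le\ n^2\,3^{(n-\sqrt N)/3}.$$

*Proof.* The upper bound is Lemma 2. For the lower bound, apply Lemma 6(a) and (1) to $G_3$. $\square$

## Preserving Only the Optimal Cliques

The threshold $t^*$ above may be far from the optimum. We now take $t=opt$, so that a reformulation has to preserve only the optimal cliques. This covers reductions that map the maximum-weight cliques of $H$ onto those of $G$ by a decoder of the allowed size. We obtain many ties at the optimum by encoding a random system of linear equations.

**Theorem 3.** *Let $q\in\{2,3\}$. For every $\varepsilon\in(0,1)$, there is $c>0$ such that the following holds for large $n$ divisible by $q$. The graph $G_q$ has edge weights in $\{1,\dots,2n^6\}$ for which*
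$$L_N(G_q,w,opt)\ge2^{-\varepsilon n}q^{n/q},\qquad\text{where }N=\lfloor c\,n^{3/2}/\log n\rfloor.$$

*Proof.* Let $s=\varepsilon n/4$, $r=\lceil\gamma_\varepsilon n\rceil$, and $d=\lfloor\varepsilon n/(8\log n)\rfloor$. Choose independent uniform vectors $x_v\in[n]^d$ for $v\in V$, and write $x(K)=\sum_{v\in K}x_v$. Call $x$ *bad* if some instance $J$ with frame in $\mathcal F$ has the following two properties: $x(K)$ is constant on $Sol(J)$, and $Sol(J)$ shatters a set $R$ of size $r$.

We first show that some $x$ is not bad. Fix $R$, a frame $(H,D)$, and the vectors $x_v$ with $v\notin R$. Let $\mathcal Q$ consist of the cliques $Q$ of $H$ for which $K=D(Q)$ satisfies $|K\cap R|\le1$. Give $Q$ the label $(K\cap R,\ x(K\setminus R))$, which does not depend on the remaining vectors. Suppose that $x$ is bad through $R$ and $(H,a,\theta,D)$, with constant value $y$. Then
$$T(a,\theta)=\{(\emptyset,y)\}\cup\{(\{v\},\,y-x_v)\mid v\in R\}.$$
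This set has size $r+1$ and determines $x_v$ for all $v\in R$. By Lemma 4, the probability that $x$ is bad is at most
$$n^r\,2^\Phi\,(r+2)^{N+1}\,n^{-dr}.$$
We have $dr\log n\ge\varepsilon\gamma_\varepsilon n^2/16$ and $n^r(r+2)^{N+1}=2^{o(n^2)}$. By (3) with $b=1$, the probability is less than one for small $c$. Fix an $x$ that is not bad.

Next, we define the weights. Let $p=n/q$, which is the size of every maximal clique. On maximal cliques, $x(K)$ takes at most $n^{2d}\le2^{\varepsilon n/4}$ values. Let $y$ be a most frequent value. Put $z_v=p\,x_v-y$ and
$$w(u,v)=n^6-\|z_u\|^2-\|z_v\|^2-2(p-1)\,z_u\cdot z_v.$$
Every coordinate of $z_v$ has absolute value less than $n^2$. Hence $|w(u,v)-n^6|<2pdn^4\le n^6$, so the weights lie in the stated range. For a maximal clique $K$, summing over its edges gives
$$W(K)=\binom p2n^6-(p-1)\Big\|\sum_{v\in K}z_v\Big\|^2=\binom p2n^6-(p-1)p^2\,\|x(K)-y\|^2.$$
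The weights are positive, so every optimal clique is maximal. Thus the optimal cliques are exactly the maximal cliques with $x(K)=y$, and there are at least $2^{-\varepsilon n/4}q^{n/q}$ of them.

If $J$ is sound for $opt$, then $x(K)$ is constant on $Sol(J)$. Since $x$ is not bad, Lemma 3 and the Sauer–Shelah lemma give $|Sol(J)|\le2^s(3n/r)^r\le2^{\varepsilon n/2}$. So a reformulation needs at least $2^{-3\varepsilon n/4}q^{n/q}$ instances. $\square$

## Running-Time Lower Bounds

A branch-and-bound solver can also discard subproblems by an upper bound. This section shows that the bound used in MEWCat does not change the exponential rate.

We recall its definition. Let $(C,S)$ be a subproblem, and let $I_1,I_2,\dots$ be an ordered partition of $S$ into independent sets, called *classes*. Write $\tau(v)$ for the index of the class of $v$. With the maximum of an empty set taken as zero, put
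$$\sigma(v)=W(C,v)+\sum_{i<\tau(v)}\ \max_{u\in I_i\cap\Gamma(v)}w(u,v),$$
$$upper(v)=W(C)+W(C,v)+\sum_{i<\tau(v)}\ \max_{u\in I_i\cap\Gamma(v)}\big(\sigma(u)+w(u,v)\big).$$
We call $(C,S)$ *prunable* if some ordered partition gives $upper(v)\le opt$ for all $v\in S$. This definition grants the solver the best partition and an optimal initial solution.

An *$N$-cover* is a set of subproblems, each prunable or having an $N$-translation, that together contain all maximal cliques of $G$.

Every run of MEWCat yields such a cover with at most one member per search node. Indeed, at a node $(C,S)$ with $S\neq\emptyset$, MEWCat either uses the pivot rule or branches on a set $B$ for which $(C,S\setminus B)$ is prunable. In the second case we put $(C,S\setminus B)$ into the cover. We also include every node with $S=\emptyset$. By following a maximal clique down the tree, we reach a member that contains it. The same holds if some nodes are passed to an MVWCP solver through $N$-translations, in which case we add these nodes to the cover.

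**Lemma 7.** *Give $G_3$ random $b$-bit weights, for any $b\ge1$, and let $k=\lceil6n^{3/4}\rceil$. With probability $1-o(1)$, every prunable subproblem contains at most $3^k$ maximal cliques.*

*Proof.* Let $M=2^b$. We first establish two properties of the weights.

All maximal cliques have the same expected weight, and each has at most $n^2/18$ edges. By Hoeffding's inequality, a given one deviates from its mean by $(M-1)n^{3/2}/2$ or more with probability at most $2\exp(-9n)$. So, with probability $1-o(1)$, every maximal clique $K$ satisfies
$$opt\le W(K)+(M-1)n^{3/2}.\tag{4}$$

Next, take $k$ different parts in any order, and two distinct vertices $u_i,u_i'$ in the $i$-th of them. Consider
$$X=\sum_{1\le i<j\le k}\max\{0,\ w(u_j,u_i')-w(u_j,u_i)\}.$$
The terms involve disjoint pairs of edges, so they are independent. Each lies in $[0,M-1]$ and has mean $(M^2-1)/(6M)\ge(M-1)/6$. Thus $X\le(M-1)\binom k2/12$ has probability at most $\exp(-\binom k2/72)$. There are at most $n^{2k}$ choices of the vertices, and $\binom k2\ge12n^{3/2}$. So, with probability $1-o(1)$, all choices satisfy
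$$X>(M-1)n^{3/2}.\tag{5}$$

Assume (4) and (5). Let $(C,S)$ contain more than $3^k$ maximal cliques, and fix any ordered partition of $S$. Every part of $G_3$ meets exactly one of $C$ and $S$. Let $A_1,\dots,A_m$ be the nonempty intersections of $S$ with the parts. At least $k+1$ of them have two or more vertices.

Each class lies within a single $A_j$. Number the sets $A_j$ in the order of their last classes, and choose $u_j$ in the last class of $A_j$. Then $K=C\cup\{u_1,\dots,u_m\}$ is a maximal clique. For $i<j$, all vertices of $A_i$ are adjacent to $u_j$ and lie in earlier classes. Since the weights are nonnegative,
$$\sigma(u_j)\ge W(C,u_j)+\sum_{i<j}\max_{u\in A_i}w(u_j,u).$$
It follows that
$$\begin{aligned}upper(u_m)&\ge W(C)+W(C,u_m)+\sum_{j<m}\big(\sigma(u_j)+w(u_j,u_m)\big)\\&\ge W(K)+\sum_{i<j<m}\Big(\max_{u\in A_i}w(u_j,u)-w(u_j,u_i)\Big).\end{aligned}$$
All terms of the last sum are nonnegative. Restrict it to $k$ indices below $m$ whose sets have at least two vertices. By (5), the sum exceeds $(M-1)n^{3/2}$. By (4), we get $upper(u_m)>opt$. Hence $(C,S)$ is not prunable. $\square$

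**Theorem 4.** *Let $3$ divide $n$, and let $n\le N\le n^2$. Each of the following holds for $G_3$ with probability $1-o(1)$.*

*(a) For random weights in $\{1,2\}$, every $N$-cover has at least $3^{n/3}\,2^{-O(n^{3/4}+N^{2/3}\log^2n)}$ members. In particular, MEWCat visits at least $3^{n/3-O(n^{3/4})}$ nodes.*

*(b) For random $\lceil\sqrt N\log n\rceil$-bit weights, every $N$-cover has at least $3^{n/3}\,2^{-O(n^{3/4}+\sqrt N\log n)}$ members.*

*Proof.* At least $3^{n/3}/(n^22^b)$ maximal cliques share a weight $t^*$. By Lemma 7, a prunable subproblem contains at most $3^k$ of them. An $N$-translation of a subproblem gives an instance that is sound for $t^*$, and all such cliques in the subproblem are among its solutions. If the weights are $(N,\beta)$-hard, that subproblem therefore contains at most $2^\beta$ of them. Hence every $N$-cover has at least
$$\frac{3^{n/3}}{n^2\,2^b\max\{3^k,2^\beta\}}$$
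members. Lemma 6(b) gives part (a), and Lemma 6(a) gives part (b). The statement about MEWCat follows by taking $N=n$. $\square$

The bound in (b) is $3^{n/3-o(n)}$ whenever $N=o(n^2/\log^2n)$. At $N=n^2$, a single translation suffices by Lemma 1.

## Conclusions

We proved that a solution-preserving reformulation of MEWCP by one MVWCP instance, with a decoder of bounded size, needs nearly quadratically many vertices in the worst case. This holds already at minimum degree $n-2$, with weights of $\Theta(n)$ bits. When many instances are allowed, pivot branching followed by the classical construction is optimal up to a logarithmic factor in the exponent of the saving. We also showed that the base $3^{1/3}$ in the running time of MEWCat cannot be lowered by better colorings, branching orders, or initial solutions, nor by translations on $o(n^2/\log^2 n)$ vertices.

Two gaps remain. One is the logarithmic factor for large weights. The other concerns small weights and reformulations that preserve only the optimal cliques, where we do not know whether the exponent $3/2$ is optimal.
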